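# Drawing Ranks Instead of Models: A Short Proof That Square-Root Sampling Is Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Human evaluation budgets are small, so it matters how they are divided among competing models. Zouhar et al. (2026) show that sampling models in proportion to the square roots of their importance weights minimizes the weighted ranking uncertainty. The delicate part is that the sampler uses estimated ranks, which depend on its own earlier choices. The standard way to handle such feedback is a martingale argument. We give a proof that needs none. The sampler can equivalently draw a *rank* and evaluate whichever model holds it, and these draws are rolls of one fixed die. A short deterministic argument then shows that the ranking settles and that each model receives its optimal share. The only limit theorem invoked in this proof is the strong law for coin tosses.

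## 1 Introduction

An evaluation campaign usually cares more about the top of its ranking than the bottom. Zouhar et al. (2026) express this preference by weights $\omega$, such as $1/\text{rank}^2$, and propose sampling models according to $\sqrt{\omega}$. Their main result (their Theorem 3) is that this strategy is optimal. It has two halves: counts proportional to $\sqrt{\omega}$ minimize the weighted uncertainty, and the sampler approaches these counts although it does not know the true ranking.

The first half is classical and takes one line. The work lies in the second half, where selections change the estimates and estimates change the selections. We avoid this feedback by counting how often each *position* in the ranking is chosen (Figure 1). This note:

- rewrites the sampler so that its random draws are independent and identically distributed (Section 4.1),
- proves both halves of the theorem from scratch (Appendix A.1),
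- reads off the exact rate at which the optimum is approached (Corollary 1),
- covers general weights and non-Gaussian scores, also without martingales (Section 4.2).

```
                           unsettled |  settled
model in position 1         B  B  B  |  A  A  A  A  A  A ...
model in position 2         C  C  A  |  B  B  B  B  B  B ...
model in position 3         A  A  C  |  C  C  C  C  C  C ...
position drawn (fixed die)  1  3  1  |  1  2  1  3  1  2 ...
model evaluated             B  A  B  |  A  B  A  C  A  B ...
```

Figure 1: The die ignores the data. Once the ranking settles, counting the evaluations of a model amounts to counting one face of the die.

## 2 Related Work

**Optimal allocation.** The square-root rule is the allocation of Neyman (1934) for stratified sampling. Zouhar et al. (2026) derive it with a Lagrange multiplier. The usual short proof uses the Cauchy–Schwarz inequality (Stuart, 1954; Cochran, 1977). We use the familiar chi-square identity for this step and claim no novelty for it.

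**Adaptive allocation.** Reaching a target allocation that depends on unknown parameters is a standard problem in clinical trials (Melfi et al., 2001; Hu and Zhang, 2004). The closest argument to ours is that of Hu et al. (2009, proof of Theorem 2.1), extended to many arms by Yagouti et al. (2026). We borrow their observation that an estimate has a limit whether or not its arm is sampled forever, so that exploration can be deduced afterwards. They assume a continuous target and control the counts through a martingale decomposition, as do Baldi Antognini and Zagoraiou (2015). That decomposition is the step we remove.

**Rank-driven processes.** Selection by rank comes from evolutionary computation (Baker, 1985). Analytis et al. (2019) study rich-get-richer processes by first showing that a ranking stops changing and then applying classical limit theorems. We follow the same order. In their setting, settling is the hard step and needs a reinforcement condition. Here it is immediate, because the ranked quantities converge.

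## 3 What Does Optimal Mean?

### 3.1 Problem statement

Let $\mathcal{M}=\{1,\dots,K\}$, $K\ge2$, be the models and $\mu_m$ their true mean scores. Let $a_m(n)$ be the average score of model $m$ on its first $n$ items. As in the original analysis, evaluations have unit cost and items do not run out. After $B$ evaluations, model $m$ has received $n_m$ of them ($|R_m|$ in the original notation), and its estimate is $\hat\mu_m=a_m(n_m)$.

**Assumption 1: Gaussian averages.** For all $m$ and $n$ we have $a_m(n)\sim\mathcal{N}(\mu_m,\sigma^2/n)$ with $\sigma>0$, independently across models. This is the hypothesis of the original theorem.

**Assumption 2: A true ranking exists.** The means are distinct, and for the analysis we label the models so that $\mu_1>\dots>\mu_K$. The original proof uses this implicitly when it passes from converging means to converging rank weights. Without it, the second half of the theorem is false for rank-based sampling (Appendix B).

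### 3.2 Objective

Let $\omega_1,\dots,\omega_K>0$ be arbitrary weights, where $\omega_j$ is the importance of rank $j$, and hence of model $j$. The **weighted ranking uncertainty** is

$$L=\sum_{m}\omega_m\frac{\sigma^2}{n_m}. \tag{1}$$

This is Equation 43 of Zouhar et al. (2026). Their proof writes the weights as $\omega_m^2$, while we follow their theorem statement and write $\omega_m$. Define

$$S=\sum_m\sqrt{\omega_m},\qquad p_m=\frac{\sqrt{\omega_m}}{S},\qquad L^\star=\frac{\sigma^2S^2}{B}. \tag{2}$$

## 4 Algorithms

### 4.1 Algorithm: Weighted sampling by position

After a warmup, the original sampler picks each model with probability proportional to the square root of the weight of its *estimated* rank. Every rank is held by exactly one model, so the normalizing constant is always $S$. The model in position $j$ is therefore picked with probability $p_j$, whatever the history. Algorithm 1 is thus the same sampler.

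> **Input**: models $\mathcal{M}$, budget $B$
> **Hyperparameters**: warmup $C\ge1$, weights $\omega$
>
> 1. Draw positions $J_1,J_2,\dots$ with $P(J_t=j)=p_j$, independently of each other and of the scores.
> 2. Evaluate every model on $C$ items.
> 3. For $t=1,\dots,B-KC$: sort the models by decreasing $\hat\mu_m$, breaking ties arbitrarily, and evaluate the model in position $J_t$ on its next item.

Algorithm 1: Square-root sampling with all draws made in advance. The budget only decides when to stop, so one infinite run serves all budgets.

**Theorem 1** (Optimality of square-root sampling, proof in Appendix A.1):

(a) All positive counts $n_m$ with sum $B$ satisfy $L\ge L^\star$, with equality exactly when $n_m=Bp_m$ for every $m$. In particular, no run of any policy beats $L^\star$.

(b) Under Assumptions 1 and 2, Algorithm 1 almost surely satisfies $n_m/B\to p_m$ for every $m$, and $L/L^\star\to1$, as $B\to\infty$. Its estimated ranking is the true one from some step on.

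The proof shows that each count eventually differs from the corresponding die count by a constant. This gives a rate, which the original theorem does not provide.

**Corollary 1** (Rate of convergence, proof in Appendix A.2): In Theorem 1(b), $B\,(L/L^\star-1)$ converges in distribution to $\chi^2_{K-1}$.

### 4.2 Algorithm: General weighted sampling

Zouhar et al. (2026) state their auxiliary Lemma 4 for any estimated weights that converge along with the estimated means, assuming infinite exploration. Theorem 1 does not need this known fact. We include it so that no generality is lost. Replacing the die by a uniform random number proves it without martingales.

**Theorem 2** (General weights and scores, proof in Appendix A.2): In place of Assumptions 1 and 2, suppose only that $a_m(n)\to\mu_m$ almost surely. Let a policy pick model $m$ at step $t$ with a history-dependent probability $P_t(m)$, where $P_t\to p$ whenever $\hat\mu\to\mu$. Suppose that every model is almost surely evaluated infinitely often, which holds if always $P_t(m)\ge\zeta$ for a constant $\zeta>0$. Then $n_m/B\to p_m$ and $L/L^\star\to1$ almost surely.

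This covers weights known in advance, weights continuous in the means, and rank weights with distinct means and binary, Likert or cross-model correlated scores.

## 5 Comparison of Proofs

Table 1 compares our proof of Theorem 1 with the original and with the shortest route we know from earlier work. That route combines Stuart (1954) with the argument of Hu et al. (2009), stripped down to this sampler.

| Step | Zouhar et al. (2026) | Shortest earlier route | This note |
|---|---|---|---|
| Optimal counts | Lagrange multiplier | Cauchy–Schwarz | expanding a square |
| No model is abandoned | Borel–Cantelli | by-product | by-product |
| Counts reach the target | limit theorem for trials with varying probabilities | martingale decomposition, martingale strong law, Cesàro averaging | frequencies of a fixed die |

Table 1: Tools used by each proof. All three also use the convergence of averages. With rank weights, the last two both need a check that limits do not tie.

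The gain is in the last row. The original proof appeals there to limit theorems for independent variables. The selected *models* are dependent, however, so completing that argument in the usual way leads to the middle column. The selected *positions* are independent, and they also have a constant distribution. Once they are counted instead, there is no martingale to control and no sequence of probabilities to average.

## 6 Conclusion

The optimality of square-root sampling follows from one identity and from the fact that converging estimates with distinct limits eventually keep their order. The sampler's randomness enters only through the long-run frequency of each position.

**Recommendations:** Positions can be drawn before a campaign starts. By Lemma 1 below, they can even be replaced by any fixed schedule with frequencies $p$, and Theorem 1 remains true.

## Limitations

Like the original theorem, ours concerns the uncertainty $L$, which is a proxy for the weighted Kendall correlation $\tau_\omega$. The two can have different optimal allocations (Appendix B). The guarantees for the sampler are asymptotic, and the ranking may settle late when two means are close. We do not treat the separate NP-hardness result of Zouhar et al. (2026).

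## A Proofs

We use the strong law for coin tosses: in independent trials with a common success probability $\theta$, the fraction of successes tends to $\theta$ almost surely.

### A.1 The main theorem

The following lemma involves no probability.

**Lemma 1** (The ranking settles): Let $\mu_1>\dots>\mu_K$. Run Algorithm 1 on any numbers $a_m(n)$ and any positions $J_1,J_2,\dots$ such that

1. $a_m(n)\to\mu_m$ for every $m$,
2. the sets $A_m=\{\mu_m,a_m(1),a_m(2),\dots\}$ are pairwise disjoint,
3. every position $j$ has limiting frequency $p_j>0$ in $(J_t)$.

Then the estimated ranking is eventually the true one, and $n_m/B\to p_m$ for every $m$.

**Proof**: Each estimate $\hat\mu_m$ has a limit in $A_m$: this is $\mu_m$ if model $m$ is evaluated infinitely often, by condition 1, and its last value otherwise. By condition 2 these limits are distinct, so the estimated ranking is eventually constant and equal to the order of the limits.

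From then on, the model in position $j$ is evaluated exactly when $J_t=j$. By condition 3, its share of the budget tends to $p_j>0$. Hence every model is evaluated infinitely often, the limits are the true means, and the model in position $j$ is model $j$. ■

**Theorem 1** (Optimality of square-root sampling): (a) $L\ge L^\star$, with equality exactly when $n_m=Bp_m$ for all $m$. (b) Under Assumptions 1 and 2, Algorithm 1 almost surely settles on the true ranking, with $n_m/B\to p_m$ and $L/L^\star\to1$.

**Proof**: (a) Put $q_m=n_m/B$. Since $\sum_m p_m=\sum_m q_m=1$, expanding the square gives

$$\frac{L}{L^\star}=\sum_m\frac{p_m^2}{q_m}=1+\sum_m\frac{(q_m-p_m)^2}{q_m}. \tag{3}$$

The last sum is nonnegative and vanishes exactly when $q=p$.

(b) Each condition of Lemma 1 holds almost surely:

1. By the classical fourth-moment argument, $\mathbb{E}\sum_n(a_m(n)-\mu_m)^4=\sum_n3\sigma^4/n^2<\infty$. So the series is almost surely finite and its terms tend to zero.
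2. For $m\ne k$ we have $\mu_m\neq\mu_k$. The countably many differences $a_m(n)-\mu_k$ and $a_m(n)-a_k(n')$ are Gaussian with positive variance, so almost surely none is zero.
3. This is the strong law for the coin tosses $\mathbf{1}\{J_t=j\}$.

Lemma 1 gives the true ranking and $q\to p$. Equation 3 then gives $L/L^\star\to1$. ■

### A.2 Additional results

**Corollary 1** (Rate of convergence): In Theorem 1(b), $B\,(L/L^\star-1)$ converges in distribution to $\chi^2_{K-1}$.

**Proof**: Let $T=B-KC$, let $N_m$ count the $t\le T$ with $J_t=m$, and put $Z_m=(N_m-Tp_m)/\sqrt{Tp_m}$. Pearson's chi-square theorem states that, for multinomial counts with $K$ fixed positive cell probabilities, $\sum_m Z_m^2$ converges in distribution to $\chi^2_{K-1}$.

Once the ranking has settled, $n_m-N_m$ is constant. Also $n_m/(Tp_m)\to1$. By Equation 3, almost surely,

$$B\left(\frac{L}{L^\star}-1\right)=\sum_m\frac{(n_m-Bp_m)^2}{n_m}=\sum_m\big(Z_m+o(1)\big)^2\big(1+o(1)\big). \tag{4}$$

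Since $\mathbb{E}Z_m^2\le1$, this differs from $\sum_m Z_m^2$ by a term that tends to zero in probability. ■

**Theorem 2** (General weights and scores): Suppose that $P_t\to p$ whenever $\hat\mu\to\mu$, and that almost surely $a_m(n)\to\mu_m$ and $n_m\to\infty$ for all $m$. Then $n_m/B\to p_m$ and $L/L^\star\to1$ almost surely. The condition $n_m\to\infty$ holds if always $P_t(m)\ge\zeta>0$.

**Proof**: Realize the policy in the standard way, with uniform variables $U_t\in[0,1)$ that are independent of each other and of the scores. At step $t$, cut $[0,1)$ into consecutive intervals $I_t(1),\dots,I_t(K)$ of lengths $P_t(m)$, and pick the model whose interval contains $U_t$. By the strong law for coin tosses, almost surely $(U_t)$ visits every subinterval with rational endpoints with frequency equal to its length. Fix a run on which this and the hypotheses hold.

On this run $\hat\mu\to\mu$, so the endpoints of $I_t(m)$ converge to those of an interval $I(m)$ of length $p_m$. Any closed interval $H$ with rational endpoints in the interior of $I(m)$ lies in $I_t(m)$ for all large $t$. Thus $\liminf n_m/B\ge|H|$, and taking the supremum over $H$ gives $\liminf n_m/B\ge p_m$. The shares $n_m/B$ and the targets $p_m$ both sum to one, so $n_m/B\to p_m$. Equation 3 gives $L/L^\star\to1$.

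Finally, if $P_t(m)\ge\zeta$, the probability that model $m$ is skipped in the $k$ steps after step $s$ is at most $(1-\zeta)^k$. Letting $k\to\infty$ and taking a union over $s$ shows that $n_m\to\infty$ almost surely. ■

## B Scope of the Theorem

**Distinct means are needed for rank weights.** Take independent Gaussian scores with $\mu_1=\mu_2>\mu_3$ and weights $1/\text{rank}^2$. Positions are then drawn with probabilities $6/11$, $3/11$ and $2/11$. Every model is evaluated infinitely often, by the last paragraph above. Hence model 3 is eventually last, and its share tends to $2/11$.

If the two leaders share the true rank $1$, $3/2$ or $2$, the optimal share of model 3 is instead $1/7$, $1/5$ or $1/4$. If they are assigned ranks 1 and 2, their optimal shares differ. But $n_1$ and $n_2$ have the same distribution by symmetry, so their shares cannot converge to different constants. Under each of these conventions the sampler misses the optimum.

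**The proxy cannot be replaced by $\tau_\omega$.** With two models, $\tau_\omega$ is $1$ if their estimated order is right and $-1$ if it is wrong, whatever the weights. For fixed counts, the probability of error is

$$\Phi\left(-\frac{\mu_1-\mu_2}{\sigma\sqrt{1/n_1+1/n_2}}\right), \tag{5}$$

where $\Phi$ is the standard normal distribution function. This is smallest at $n_1=n_2$, whereas $L$ with weights $1/\text{rank}^2$ is smallest at $n_1=2n_2$.
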